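\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\cO}{\mathcal O}
\newcommand{\mT}{\mathcal T}
\newcommand{\tmT}{\widetilde{\mathcal T}}
\newcommand{\Cum}{\operatorname{Cum}}
\newcommand{\Range}{\operatorname{Range}}

\title{Markovian Noise Is Independent Noise Plus a Coboundary:\\
Pathwise Universality of Stochastic Approximation}
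\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poisson equation splits Markovian noise into a martingale difference and a telescoping term. We prove that the martingale difference can be replaced by an i.i.d.\ sequence. Every bounded, centered, vector-valued function of a stationary uniformly ergodic chain can be written, on a larger probability space, as $h(x_t)=\xi_t+G_t-G_{t-1}$, where the $\xi_t$ are i.i.d.\ and $G$ is stationary with an exponential moment. The same holds for bounded stationary sequences with $\sum_kk^2\varphi(k)<\infty$. We also determine which pairs of noises can be coupled in this way. A stationary $G$ exists exactly when the long-run covariances agree, and it can then have every moment of order below one. An integrable $G$ exists exactly when the long-run third cumulants also agree, and it can then have an exponential moment. Consequently, contractive stochastic approximation (SA) with Markovian, multiplicative noise stays within $\cO(\alpha)$ of an SA driven by i.i.d.\ noise, at every time and under one coupling for all stepsizes $\alpha$. No differentiability is needed. The order is optimal, and Gaussian noise attains it if and only if the third cumulant vanishes. We apply the results to linear SA and asynchronous Q-learning, and show that a finite-state trajectory can be regrouped, with exponentially tailed displacements, into exactly independent minibatches of equal size.
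\end{abstract}

\section{Introduction}
Stochastic approximation (SA) computes the fixed point $\theta^*$ of an operator $\mT(\theta)=\E_{x\sim\mu}[\tmT(x,\theta)]$ from a stream of data $\{x_t\}$ through the recursion
\begin{equation}\label{eq:SA}
\theta_{t+1}=\theta_t+\alpha_t\bigl(\tmT(x_t,\theta_t)-\theta_t\bigr),\qquad t\ge0.
\end{equation}
In reinforcement learning the data form a Markov chain. The usual way to handle their dependence is the Poisson equation \cite{Gor69,BMP90}. It writes the equilibrium noise $h(x)=\tmT(x,\theta^*)-\theta^*$ as
\begin{equation}\label{eq:gordin}
h(x_t)=D_t+b_{t-1}-b_t,
\end{equation}
with $D$ a martingale difference sequence and $b$ stationary and bounded. The telescoping term, called a \emph{coboundary}, moves the iterates only by about one stepsize. The sequence $D$ is still dependent, however, so results that rely on independence must be proved again for Markovian data.

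Zhang and Xie \cite{ZX26a} recently showed how to transfer such a result instead. For a constant stepsize $\alpha$, they compare \eqref{eq:SA} with a recursion driven by i.i.d.\ Gaussian noise, and thereby extend the nonsmooth steady-state theory of \cite{ZHCX24} to Markov chains. Their main tool is a coupling under which Markovian and Gaussian sums over each block of length $n$ differ by $\cO(1)$ in $L^2$. This coupling depends on $n$, and errors accumulate from block to block. The resulting distance between the iterates is $\cO(\alpha^{3/4})$, or $\cO(\alpha^{1/4})$ after the diffusion scaling by $\sqrt\alpha$. Their approach leads to two questions.

\begin{question}\label{q:noise}
Is there one coupling with independent noise whose error stays bounded at all block lengths at once? In other words, can $D$ in \eqref{eq:gordin} be made i.i.d., and can it be made Gaussian?
\end{question}

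\begin{question}\label{q:SA}
Can an SA with independent noise follow a Markovian SA to within the size of one update? Which features of the noise must it reproduce to do so?
\end{question}

\subsection{Our Contributions}
\noindent\textbf{Independent-Noise Decomposition.}
We prove that
\[
h(x_t)=\xi_t+G_t-G_{t-1},\qquad \{\xi_t\}\text{ i.i.d.},\qquad \E e^{c|G_0|}<\infty,
\]
with all sequences jointly stationary (Theorem~\ref{thm:decomp}). The result holds in every dimension. It allows lattice-valued noise and singular covariances, and it needs only a polynomial rate of uniform mixing. We then classify the possible surrogates by their long-run covariance $\Sigma$ and long-run third cumulant $\kappa$ (Theorem~\ref{thm:class} and Table~\ref{tab:main}). This answers Question~\ref{q:noise}.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
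\bfseries Surrogate noise & \bfseries Attainable stationary error $G$ & \bfseries Mean distance between SA paths\\
\hline
$\Sigma'\ne\Sigma$ & none exists & $\gg\alpha$\\
\hline
$\Sigma'=\Sigma,\ \kappa'\ne\kappa$ & all moments $q<1$, but $\E|G_0|=\infty$ & $\gg\alpha$\\
\hline
$\Sigma'=\Sigma,\ \kappa'=\kappa$ & $\E e^{c|G_0|}<\infty$ & $\cO(\alpha)$\\
\hline
\end{tabular}
\caption{Replacing a noise with parameters $(\Sigma,\kappa)$ by one with parameters $(\Sigma',\kappa')$.}
\label{tab:main}
\end{table}

\noindent\textbf{Pathwise Universality.}
For contractive SA we construct a recursion $\{\beta_t\}$ with i.i.d.\ noise such that $\|\theta_t-\beta_t\|_p\le Cp\alpha_t$ for all $t$ (Theorem~\ref{thm:SA}). The coupling does not depend on the stepsizes. We show that this order is optimal, and that it is attained exactly by the noises that match $\Sigma$ and $\kappa$ (Theorem~\ref{thm:converse}). This answers Question~\ref{q:SA}.

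\medskip
\noindent\textbf{Applications.}
For linear SA and asynchronous Q-learning the bound holds from any initial point, and so covers the transient phase. For finite-state data, the decomposition can be realized by regrouping the observed samples into i.i.d.\ minibatches (Corollary~\ref{cor:batch}).

\subsection{Related Approaches to Removing Dependence}
Wasserstein rates for a single sum or a single SA iterate are obtained in \cite{ZX26b,Wan26,HWZM26}. These results concern the law at one time. Regeneration \cite{Num78} cuts a whole trajectory into independent or one-dependent cycles. Their lengths are random, so after $n$ cycles the elapsed time fluctuates by order $\sqrt n$.

The closest line of work is strong approximation. Koml\'os, Major and Tusn\'ady (KMT) \cite{KMT} couple a random walk with Brownian motion with maximal error $\cO(\log n)$ over $n$ steps, and this order is optimal \cite{Bar66}. Zaitsev \cite{Zai98} treats independent vectors, and Chatterjee \cite{Cha12} gives another proof for simple random walk. Under dependence, Berkes, Liu and Wu \cite{BLW14} obtain the rates $o(n^{1/p})$; see also the recent preprint \cite{Sharp26} on sharp dependence conditions. Merlev\`ede and Rio \cite{MR15} obtain $\cO(\log n)$ for bounded real functions of geometrically ergodic chains. These bounds grow with the horizon. In our decomposition the law of $G_t$ does not depend on $t$, and the logarithm appears only when one takes a maximum over $t$.

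Theorem~\ref{thm:class} also has a counterpart in invariant matchings of two Poisson processes \cite{HPPS09}. There, the matching distance has infinite mean in the plane and can have exponential tails in higher dimensions.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|Z\|_p=(\E|Z|^p)^{1/p}$, and $\W_p$ for the Wasserstein distance. Moments and joint cumulants $\Cum(\cdot)$ of vectors are tensors. The constants $c,C>0$ may change from line to line. They may depend on the noise laws, the operators and $\theta_0$, but not on $p$, $t$, $n$ or the stepsizes. To \emph{glue} two couplings with a common marginal means to make them conditionally independent given that marginal. Gluing stationary couplings gives a stationary coupling.

\subsection{Organization of the Paper}
Section~\ref{sec:setup} lists the assumptions. Section~\ref{sec:decomp} states the decomposition and the three steps of its proof. Section~\ref{sec:SA} treats SA, and Section~\ref{sec:app} the applications. The appendices contain the proofs.

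\section{Problem Setup}\label{sec:setup}
For the recursion \eqref{eq:SA} we use the Markovian setting of \cite{ZX26a}. We do not need their assumption of convergence to a steady state.

\begin{assumption}[Contraction]\label{as:contraction}
For some norm $\|\cdot\|_c$ and some $\gamma<1$, we have $\|\mT(\theta)-\mT(\theta')\|_c\le\gamma\|\theta-\theta'\|_c$ for all $\theta,\theta'\in\R^d$.
\end{assumption}

\begin{assumption}[Markovian Data]\label{as:markov}
The sequence $\{x_t\}_{t\in\Z}$ is a stationary Markov chain on a standard Borel space $\X$, with kernel $P$ and marginal $\mu$, and $\sup_x\|P^k(x,\cdot)-\mu\|_{\mathrm{TV}}\le Ce^{-ck}$. For some $L$ and all $x$, the map $\tmT(x,\cdot)$ is $L$-Lipschitz and $|\tmT(x,\theta^*)|\le L$.
\end{assumption}

The results on the noise do not use the Markov property. For a stationary sequence $X=\{X_t\}_{t\in\Z}$ in $\R^d$, put $S_n=X_1+\dots+X_n$, $\F_t=\sigma(X_j:j\le t)$ and
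\[
\varphi(k)=\sup\bigl\{|\P(B\mid A)-\P(B)|:\ A\in\F_0,\ \P(A)>0,\ B\in\sigma(X_j:j\ge k)\bigr\},\qquad k\ge1.
\]

\begin{assumption}[Admissible Noise]\label{as:noise}
The sequence $X$ is stationary and centered. Either it is bounded and $\sum_kk^2\varphi(k)<\infty$, or it is i.i.d.\ Gaussian.
\end{assumption}

Under Assumption~\ref{as:markov}, $X_t=h(x_t)$ is admissible for every bounded $h$ with $\E_\mu h=0$. For admissible noise, the long-run covariance and third cumulant
\[
\Sigma=\sum_{j\in\Z}\E[X_j\otimes X_0]=\lim_{n\to\infty}\frac{\E S_n^{\otimes2}}n,\qquad
\kappa=\sum_{i,j\in\Z}\E[X_i\otimes X_j\otimes X_0]=\lim_{n\to\infty}\frac{\E S_n^{\otimes3}}n
\]
are given by absolutely convergent series (Lemma~\ref{lem:cum}). For a second noise $X'$ we write $\Sigma'$ and $\kappa'$.

A \emph{coboundary coupling} of $X$ and $X'$ is a stationary sequence $\{(X_t,X'_t,G_t)\}_{t\in\Z}$ in $(\R^d)^3$ whose first two components have the prescribed laws and which satisfies
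\begin{equation}\label{eq:cob}
X_t-X'_t=G_t-G_{t-1}\qquad\text{for all }t,\text{ almost surely.}
\end{equation}
Under such a coupling, the two sums over any interval differ by the difference of two values of $G$.

\section{Independent-Noise Decomposition}\label{sec:decomp}
\begin{theorem}[Independent-Noise Decomposition]\label{thm:decomp}
Let $X$ be a bounded admissible noise. There are a finitely valued, centered i.i.d.\ sequence $\xi$ and a coboundary coupling
\[
X_t=\xi_t+G_t-G_{t-1}\qquad\text{with}\qquad\E e^{c|G_0|}<\infty\quad\text{for some }c>0.
\]
If $X_t=h(x_t)$ under Assumption~\ref{as:markov}, then $\{(x_t,\xi_t,G_t)\}$ can be taken jointly stationary.
\end{theorem}

The next theorem identifies all admissible noises that can take the place of $\xi$.

\begin{theorem}[Classification]\label{thm:class}
Let $X$ and $X'$ be admissible noises in $\R^d$.
\begin{enumerate}[label=(\roman*)]
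\item A coboundary coupling exists if and only if $\Sigma=\Sigma'$. In that case there is one with $\E|G_0|^q<\infty$ for every $q\in(0,1)$.
\item A coboundary coupling with $\E|G_0|<\infty$ exists if and only if $\Sigma=\Sigma'$ and $\kappa=\kappa'$. In that case there is one with $\E e^{c|G_0|}<\infty$ for some $c>0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Comparison with Prior Work.}
Take $X'$ to be i.i.d.\ $\mathcal N(0,\Sigma)$. By part (ii), the blockwise coupling of \cite[Proposition~5]{ZX26a} can be chosen independently of the block length if and only if $\kappa=0$. This also applies to nonstationary couplings, since Lemma~\ref{lem:avg} makes them stationary. By part (i), one coupling serves all block lengths for every $\kappa$ if boundedness in $L^2$ is relaxed to boundedness in probability.

Theorem~\ref{thm:decomp} also transfers strong approximations from independent to dependent vectors. By Zaitsev's theorem \cite{Zai98}, bounded centered i.i.d.\ vectors $\xi_t$ can be coupled, for each $n\ge2$, with i.i.d.\ Gaussian vectors $w_t$ of the same covariance so that $\E\exp\bigl(c\max_{k\le n}|\sum_{t=1}^k(\xi_t-w_t)|\bigr)\le n^C$. Gluing and a union bound over $G_0,\dots,G_n$ give the following.

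\begin{corollary}[Logarithmic Strong Approximation]\label{cor:KMT}
For each $n\ge2$, a bounded admissible noise in $\R^d$ can be coupled with i.i.d.\ $\mathcal N(0,\Sigma)$ vectors $w_t$ so that
\[
\P\Bigl(\max_{k\le n}\Bigl|\sum_{t=1}^k(X_t-w_t)\Bigr|>C\log n+r\Bigr)\le Ce^{-cr},\qquad r\ge0.
\]
\end{corollary}

This is the rate of \cite{MR15}, here for vectors and under polynomial mixing. The result of \cite{MR15} in turn covers chains that are not uniformly ergodic.

\medskip
\noindent\textbf{Sharpness of the Tail.}
In Theorem~\ref{thm:decomp}, ``some $c$'' cannot be replaced by ``every $c$'', whichever i.i.d.\ law is used. Let $X$ be the chain on $\{-1,1\}$ that keeps its state with probability $a\in(0,1)\setminus\{1/2\}$. Computing the top eigenvalue of the tilted transition matrix gives
\[
\lim_{n\to\infty}\bigl(\E e^{\lambda S_n}\bigr)^{1/n}=a\cosh\lambda+\sqrt{a^2\sinh^2\lambda+(1-a)^2}.
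\]
Suppose that $G_0$, and hence $\xi_0$, had all exponential moments. H\"older's inequality with exponent tending to one, applied in both directions, would identify this limit with the entire function $\E e^{\lambda\xi_0}$. But the expression under the root has simple complex zeros, so it is not the square of an entire function.

\medskip
\noindent\textbf{Adaptedness.}
The coupling is in general not adapted to a common filtration. If $\xi$ and the sequence $D$ in \eqref{eq:gordin} were martingale differences for one filtration, then $\sum_t(D_t-\xi_t)$ would be an $L^2$-bounded martingale with stationary increments, which forces $\xi=D$.

\medskip
The proof replaces the variables $X_t$ one at a time, as in Lindeberg's method \cite{Lin22} and its Wasserstein version \cite{Zha18}. Its main point is to couple the \emph{entire future path} at each replacement, so that the effect of a replacement is summable over later times.

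\subsection{Step 1: A Third-Order Corrector}
Lindeberg's method requires matching conditional moments, which dependence destroys. The Poisson equation restores the first moment by adding a function of the past. We restore three moments by adding a \emph{random} vector whose law depends on the past.

\begin{proposition}[Third-Order Corrector]\label{prop:corrector}
Let $X$ be a bounded admissible noise. There are uniformly bounded random vectors $\eta_t$, each drawn with fresh randomness from a law determined by $\{X_j\}_{j\le t}$, such that
\begin{equation}\label{eq:match}
\E[f(X_t+\eta_t)\mid\F_{t-1}]=\E[f(\eta_{t-1}+\chi)\mid\F_{t-1}]
\end{equation}
for every polynomial $f$ of degree at most two and every independent centered vector $\chi$ with covariance $\Sigma$. If $\E\chi^{\otimes3}=\kappa$, then \eqref{eq:match} also holds in degree three.
\end{proposition}

For a Markov chain, the moments of $\eta_t$ come from the expansion of the leading eigenfunction of the tilted kernel, as in Nagaev's spectral method \cite{Nag57}.

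\subsection{Step 2: Forgetting a Random Starting Point}
Chen and Niles-Weed \cite{CN22} show that two laws with three equal moments are at Wasserstein distance $\cO(t^{-3/2})$ after Gaussian smoothing of variance $t$. We need one coupling that achieves this for all $t$, with the right dependence on $p$.

\begin{proposition}[Coupling of Smoothed Paths]\label{prop:forget}
Let $U$ and $V$ be random vectors with $|U|,|V|\le R$. Let $U'=V+g$, where $g\sim\mathcal N(0,I_d)$ is independent of $V$. Put $Z_t=U+B_t$ and $Z'_t=U'+B'_t$ for $t=1,\dots,n$, where $B$ and $B'$ are standard Brownian motions independent of $U$ and $U'$, respectively.
\begin{enumerate}[label=(\roman*)]
\item If the moments of $U$ and $U'$ agree up to order two, then $Z$ and $Z'$ can be coupled so that $\P(Z_t\ne Z'_t)\le Ct^{-3/2}$ for all $t$.
\item If they agree up to order three, then $Z$ and $Z'$ can be coupled so that
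\[
\|Z_t-Z'_t\|_p\le C\min\bigl\{(p/t)^{1/2},(p/t)^{3/2}\bigr\}\qquad\text{for all }t\text{ and all }p\ge1.
\]
\end{enumerate}
Here $C$ depends only on $R$ and $d$, and the couplings depend measurably on the laws of $U$ and $V$.
\end{proposition}

For part (ii), time inversion turns a random starting point into a random drift, as in \cite{KP23}. We then drive the two processes by the same innovation Brownian motion \cite{FKK72}. Related constructions are used for central limit rates in \cite{EMZ20}.

\subsection{Step 3: Replacement from Right to Left}
We replace $X_n,X_{n-1},\dots,X_1$, in this order, by i.i.d.\ vectors with a Gaussian component. The part already replaced supplies the Brownian motion in Proposition~\ref{prop:forget}. The error at time $k$ is then a sum of contributions from replacements made $t=0,1,2,\dots$ positions earlier, and
\begin{equation}\label{eq:sum}
\sum_{t\ge1}\min\bigl\{(p/t)^{1/2},(p/t)^{3/2}\bigr\}\le Cp.
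\end{equation}
Linear growth in $p$ is equivalent to an exponential moment.

\begin{proposition}[Horizon-Free Coupling]\label{prop:replace}
Let $X$ be a bounded admissible noise with $\Sigma=I_d$, and let $\sigma\in(0,1]$. Let $\chi_t=\sigma g_t+\zeta_t$ be i.i.d., where $g_t\sim\mathcal N(0,I_d)$ and $\zeta_t$ is an independent, bounded, centered vector with covariance $(1-\sigma^2)I_d$. Write $\Delta_k=\sum_{t=1}^k(X_t-\chi_t)$. For every $n$ the following hold, with constants independent of $n$.
\begin{enumerate}[label=(\roman*)]
\item There is a coupling with $\E|\Delta_k|^q\le C_q$ for all $k\le n$ and $q\in(0,1)$.
\item If $\E\zeta_1^{\otimes3}=\kappa$, there is a coupling with $\|\Delta_k\|_p\le Cp$ for all $k\le n$ and $p\ge1$.
\end{enumerate}
\end{proposition}

Averaging over shifts yields the stationary couplings of Theorem~\ref{thm:class}. The three propositions are proved in Appendices~\ref{app:corrector}--\ref{app:replace}, and the two theorems in Appendix~\ref{app:main}.

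\section{Pathwise Universality}\label{sec:SA}
Let $h:\X\to\R^{d'}$ be bounded with $\E_\mu h=0$, and let $\Phi:\R^d\to\R^{d\times d'}$ be Lipschitz. We consider two cases.
\begin{enumerate}[label=(\alph*)]
\item \emph{General noise, started at equilibrium:} $\theta_0=\theta^*$, $h(x)=\tmT(x,\theta^*)-\theta^*$ and $\Phi\equiv I_d$.
\item \emph{Finite-rank noise, started anywhere:} $\theta_0$ is any deterministic point, and $\tmT(x,\theta)=\mT(\theta)+\Phi(\theta)h(x)$ for all $x$ and $\theta$.
\end{enumerate}
Take $\{(x_t,\xi_t,G_t)\}$ from Theorem~\ref{thm:decomp} applied to $h(x_t)$, and define an SA with i.i.d.\ noise by
\begin{equation}\label{eq:beta}
\beta_{t+1}=\beta_t+\alpha_t\bigl(\mT(\beta_t)-\beta_t+\Phi(\beta_t)\xi_t\bigr),\qquad\beta_0=\theta_0.
\end{equation}

\begin{theorem}[Pathwise Independent-Noise Universality]\label{thm:SA}
Suppose that Assumptions~\ref{as:contraction} and \ref{as:markov} hold, in case (a) or (b). There are $c,C>0$ such that, for all positive stepsizes with $0\le\alpha_t-\alpha_{t+1}\le c\alpha_t^2$ and all $p$ with $2\le p\le c/\alpha_0$,
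\[
\|\theta_t-\beta_t\|_p\le Cp\,\alpha_t\qquad\text{for every }t\ge0.
\]
\end{theorem}

\noindent\textbf{Comparison with Prior Work.}
Let the stepsize be constant, and suppose that both recursions converge in law. By lower semicontinuity of $\W_p$, their diffusion-scaled steady states are within $Cp\sqrt\alpha$ of each other. The reduction to independent noise in \cite[Propositions~1 and~4]{ZX26a} costs $\cO(\alpha^{1/4})$ for $p=2$, with a Gaussian surrogate. Theorem~\ref{thm:SA} also allows decreasing stepsizes. Since one coupling serves all stepsizes, it applies jointly to several runs on the same data, and hence to their tail averages and Richardson--Romberg extrapolations.

\medskip
\noindent\textbf{Sharpness of the Rate.}
Consider case (a) with a constant stepsize, and drive \eqref{eq:beta} by an arbitrary admissible noise $X'$ in place of $\xi$. Define
\[
\mathfrak d(\alpha)=\inf\ \limsup_{t\to\infty}\E|\theta_t-\beta_t|,
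\]
where the infimum is over all couplings of $\{x_t\}$ and $X'$. These may depend on $\alpha$ and need not be stationary.

\begin{theorem}[Necessary and Sufficient Conditions]\label{thm:converse}
Suppose that Assumptions~\ref{as:contraction} and \ref{as:markov} hold, and let $(\Sigma,\kappa)$ be the parameters of $\{h(x_t)\}$. As $\alpha\downarrow0$:
\begin{enumerate}[label=(\roman*)]
\item if $(\Sigma',\kappa')=(\Sigma,\kappa)$, then $\mathfrak d(\alpha)=\cO(\alpha)$;
\item if $(\Sigma',\kappa')\ne(\Sigma,\kappa)$, then $\mathfrak d(\alpha)/\alpha\to\infty$;
\item $\liminf\mathfrak d(\alpha)/\alpha>0$ unless $X'$ has the same law as $\{h(x_t)\}$.
\end{enumerate}
\end{theorem}

Thus the order in Theorem~\ref{thm:SA} is optimal for every equilibrium noise that is not already i.i.d. Both theorems are proved in Appendix~\ref{app:SA}.

\section{Applications to Linear SA and Asynchronous Q-Learning}\label{sec:app}
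\noindent\textbf{Markovian Linear SA.}
Consider $\theta_{t+1}=\theta_t+\alpha_t(\mathsf A(x_t)\theta_t+s(x_t))$, with bounded coefficients and a Hurwitz mean matrix. After a fixed rescaling of the stepsize, it satisfies Assumptions~\ref{as:contraction} and \ref{as:markov} \cite[Section~6]{ZX26a}. It belongs to case (b): let $h(x)$ list the centered entries of the rescaled pair $(\mathsf A(x),s(x))$, and let $\Phi(\theta)$ map $(\mathsf A,s)$ to $\mathsf A\theta+s$. Theorem~\ref{thm:SA} therefore places the iterates, from any initial point, within $\cO(\alpha_t)$ of a linear SA with bounded i.i.d.\ coefficients and the same mean.

\medskip
\noindent\textbf{Asynchronous Q-Learning.}
Every SA with finite $\X$ belongs to case (b). Take $h(x)=e_x-\mu\in\R^\X$, and let $\Phi(\theta)$ have the columns $\tmT(x,\theta)$. In particular, Theorem~\ref{thm:SA} applies to Q-learning under the coverage and ergodicity assumption of \cite[Section~7]{ZX26a}, with or without tied optimal actions.

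The third cumulant is nonzero even in simple examples. Suppose that all state--action pairs have the same next-state law, and that under this law the optimal value $V^*$ has mean $\bar V$, variance $v_2>0$ and third central moment $v_3$. Let $\rho$ be the discount factor and $\nu$ the stationary state--action law. The $(s,a)$ coordinate of the equilibrium noise is
\[
h_t=\rho\,\mathbf 1\{(s_t,a_t)=(s,a)\}\,\bigl(V^*(s_{t+1})-\bar V\bigr).
\]
This is a one-dependent martingale difference sequence, so its long-run third cumulant is
\[
\E h_0^3+3\E[h_0h_1^2]=\rho^3\nu(s,a)\bigl[v_3+3\nu(s,a)v_2\,(V^*(s)-\bar V)\bigr].
\]
Since $V^*-\bar V$ takes both signs, $\kappa\ne0$. By Theorem~\ref{thm:converse}, additive i.i.d.\ Gaussian noise cannot reproduce the path to order $\alpha$ in mean in any such MDP.

\medskip
\noindent\textbf{Exactly Independent Minibatches.}
For finite-state data, independence can be obtained by regrouping the samples, each of which is used exactly once.

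\begin{corollary}[Independent Minibatches]\label{cor:batch}
Let $\{x_t\}_{t\in\Z}$ be a stationary, irreducible and aperiodic chain on a finite set. For every sufficiently large $m$ there is, on a larger probability space, a random partition $\{I_s\}_{s\in\Z}$ of $\Z$ into sets of size $m$ such that the multisets $\{x_t:t\in I_s\}$ are i.i.d.\ and
\[
\P\Bigl(\max_{t\in I_s}|t-ms|>r\Bigr)\le Ce^{-cr}\qquad\text{for all }s\in\Z\text{ and }r\ge0.
\]
The constants may depend on $m$.
\end{corollary}

The proof is in Appendix~\ref{app:batch}. The partition may depend on the whole trajectory, so the corollary does not provide an online rule.

\section{Conclusion}
Up to a stationary coboundary with exponential tails, bounded Markovian noise is determined by its long-run covariance and third cumulant, and it can be replaced by independent noise. The same two quantities determine a contractive SA path to the accuracy of one update. We have not tracked the dependence of the constants on the dimension, the mixing time or the smallest positive eigenvalue of $\Sigma$. We also do not know the weakest mixing condition for Theorem~\ref{thm:decomp}, or its sharp form for unbounded noise.

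\appendix
\section*{Appendices}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Preliminaries}
In the first two lemmas $X$ is a bounded admissible noise, and $\varphi(0)=1$.

\begin{lemma}\label{lem:cum}
Let $q\le3$ and $1\le t_1\le\dots\le t_q$. Let $k$ be the largest gap $t_{j+1}-t_j$, with $k=0$ if $q=1$. Then $|\Cum(X_{t_1},\dots,X_{t_q})|\le C\varphi(k)$ and, almost surely,
\begin{equation}\label{eq:cumdiff}
\bigl|\Cum(X_{t_1},\dots,X_{t_q}\mid\F_0)-\Cum(X_{t_1},\dots,X_{t_q})\bigr|\le C\varphi(\max\{k,t_1\}).
\end{equation}
The series defining $\Sigma$ and $\kappa$ converge absolutely. The $q$-th cumulant of $S_{n+1}$ minus that of $S_n$ tends to $0$, $\Sigma$ and $\kappa$ for $q=1,2,3$, respectively.
\end{lemma}

\begin{proof}
If $Z$ is a real function of $\{X_j\}_{j\ge t+k}$, then $|\E[Z\mid\F_t]-\E Z|\le2\varphi(k)\|Z\|_\infty$ almost surely. Hence the mixed moments of $X_{t_1},\dots,X_{t_q}$ factor across the largest gap up to $\cO(\varphi(k))$, both under $\P$ and under $\P(\cdot\mid\F_0)$. A joint cumulant is a polynomial in these moments that vanishes when they factor exactly. So both cumulants are $\cO(\varphi(k))$. The conditional and unconditional moments also differ by $\cO(\varphi(t_1))$, which proves \eqref{eq:cumdiff}.

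Up to translation, there are $\cO(1+k)$ tuples with largest gap $k$. This gives absolute convergence. By stationarity, the difference in the last claim is the sum of the joint cumulants over all tuples in $\{1,\dots,n+1\}^q$ with smallest entry $1$. It tends to the sum over all tuples modulo translation.
\end{proof}

\begin{lemma}\label{lem:kernel}
The sequence $b_t=\sum_{j\ge1}\E[X_{t+j}\mid\F_t]$ is bounded. For $u\in\ker\Sigma$ we have $\langle u,X_t\rangle=\langle u,b_{t-1}-b_t\rangle$ and $\kappa[u,\cdot,\cdot]=0$.
\end{lemma}

\begin{proof}
Boundedness follows from $\sum_k\varphi(k)<\infty$. The vectors $D_t=X_t+b_t-b_{t-1}$ are stationary martingale differences whose partial sums stay within a bounded distance of $S_n$. Their covariance is therefore $\Sigma$, so $\langle u,D_t\rangle=0$. For fixed $j$,
\[
\sum_{|i|\le N}\E\bigl[\langle u,X_i\rangle\,X_j\otimes X_0\bigr]=\E\bigl[\langle u,b_{-N-1}-b_N\rangle\,X_j\otimes X_0\bigr].
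\]
The left side converges as $N\to\infty$. The Ces\`aro limit of the right side is zero by the mean ergodic theorem. Summing over $j$ proves the last claim.
\end{proof}

\begin{lemma}\label{lem:realize}
For every vector $a$, matrix $Q\succeq cI_d$ and symmetric $3$-tensor $K$, there is a finitely supported law with mean $a$, covariance $Q$ and third central moment $K$. For fixed $c>0$, it can be chosen measurably in $(a,Q,K)$, with support bounded uniformly over bounded sets of these parameters.
\end{lemma}

\begin{proof}
By polarization, there are vectors $u_j$ whose cubes form a basis of the symmetric $3$-tensors. Write $K=\sum_j\tau_ju_j^{\otimes3}$, and fix $\varepsilon>0$ with $\varepsilon\sum_ju_ju_j^\top\preceq cI_d$. Let $z_j$ be the centered variable supported on the two roots of $z^2=(\tau_j/\varepsilon)z+\varepsilon$, which have opposite signs. Then $\E z_j^2=\varepsilon$ and $\E z_j^3=\tau_j$. Take the $z_j$ independent, and let $\epsilon$ be an independent uniform element of $\{-1,1\}^d$. The vector $a+\sum_jz_ju_j+(Q-\varepsilon\sum_ju_ju_j^\top)^{1/2}\epsilon$ has the required properties.
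\end{proof}

\begin{lemma}\label{lem:avg}
Let $X$ and $X'$ be stationary. Suppose that, for each $n$, they are coupled on an integer interval $J_n$ with $|J_n|\to\infty$, together with random vectors $G^n_t$. Assume that the family of all $G^n_t$ is tight, and that $X_t-X'_t-G^n_t+G^n_{t-1}\to0$ in probability, uniformly over $t\in J_n$. Then there is a coboundary coupling such that
\[
\E\psi(G_0)\le\limsup_n\sup_{t\in J_n}\E\psi(G^n_t)\qquad\text{for every continuous }\psi\ge0.
\]
\end{lemma}

\begin{proof}
Extend the three sequences by zero, and shift them by an independent uniform element of $J_n$. The resulting laws on $(\R^{3d})^\Z$ are tight. Each differs from its own shift by at most $C/|J_n|$ in total variation, so any subsequential limit is stationary. A fixed window falls inside the shifted interval with probability tending to one. The limit therefore has the prescribed marginals and satisfies \eqref{eq:cob}. The bound follows from the portmanteau theorem.
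\end{proof}

\section{Proof of Proposition~\ref{prop:corrector}}\label{app:corrector}
We compute with polynomials in $\lambda\in\R^d$ modulo terms of degree at least four. In this algebra $\E e^{\langle\lambda,Z\rangle}$ records the first three moments of $Z$, and its logarithm records the first three cumulants. Elements with constant term $1$ are invertible, and all operations below are polynomial in the coefficients. For $n>t$, set
\[
r_{t,n}=\frac{\E[e^{\langle\lambda,X_{t+1}+\dots+X_n\rangle}\mid\F_t]}{\E e^{\langle\lambda,S_{n-t}\rangle}}.
\]
The coefficients of $\log r_{0,n}$ are sums of the differences in \eqref{eq:cumdiff}. There are $\cO(j^2)$ tuples with $\max\{k,t_1\}=j$, and $\sum_jj^2\varphi(j)<\infty$. Hence $r_{t,n}$ converges in $L^\infty$ to an $\F_t$-measurable element $r_t$ whose coefficients are bounded uniformly in $t$. The tower property gives
\[
\E\bigl[e^{\langle\lambda,X_t\rangle}r_{t,n}\mid\F_{t-1}\bigr]
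=r_{t-1,n}\,\frac{\E e^{\langle\lambda,S_{n-t+1}\rangle}}{\E e^{\langle\lambda,S_{n-t}\rangle}}.
\]
Letting $n\to\infty$ and using the last claim of Lemma~\ref{lem:cum}, we obtain
\begin{equation}\label{eq:eigen}
\E\bigl[e^{\langle\lambda,X_t\rangle}r_t\mid\F_{t-1}\bigr]
=r_{t-1}\exp\bigl(\tfrac12\lambda^\top\Sigma\lambda+\tfrac16\kappa[\lambda,\lambda,\lambda]\bigr).
\end{equation}

The element $r_t$ need not come from a probability law. However, for a large constant $M$, the Hessian at zero of $\log r_t+M|\lambda|^2/2$ is at least $I_d$ almost surely. Lemma~\ref{lem:realize} then provides uniformly bounded vectors $\eta_t$ with
\[
\E[e^{\langle\lambda,\eta_t\rangle}\mid X]=r_t\,e^{M|\lambda|^2/2}.
\]
Multiply \eqref{eq:eigen} by $e^{M|\lambda|^2/2}$. The left side becomes the conditional generating polynomial of $X_t+\eta_t$. The right side agrees with that of $\eta_{t-1}+\chi$ up to degree two, and up to degree three if $\E\chi^{\otimes3}=\kappa$. This is \eqref{eq:match}.\qed

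\section{Proof of Proposition~\ref{prop:forget}}\label{app:forget}
\noindent\textbf{Part (i).}
Let $\phi_t$ be the $\mathcal N(0,tI_d)$ density. The second-order Taylor expansion of $u\mapsto\phi_t(\cdot-u)$ has remainder at most $C|u|^3t^{-3/2}$ in $L^1(\R^d)$. Since two moments agree, the total variation distance $\varepsilon_t$ between the laws of $Z_t$ and $Z'_t$ is at most $Ct^{-3/2}$. Both sequences are Markov with the same transition kernel. Hence the same bound holds for their whole tails from time $t$ on.

We use a dyadic version of maximal coupling \cite{Gol79}. We may assume $n=2^J$. First couple $Z_n$ and $Z'_n$ maximally. Then, for $j=J-1,\dots,0$, extend the tails back to time $2^j$ by coupling their conditional laws maximally, given the tails from time $2^{j+1}$.

For laws $\pi,\pi'$ of a pair $(y,z)$, with $y$-marginals $\pi_1,\pi_1'$, the triangle inequality gives
\[
\int\|\pi(\cdot\mid y)-\pi'(\cdot\mid y)\|_{\mathrm{TV}}\,\pi_1(dy)\le\|\pi-\pi'\|_{\mathrm{TV}}+\|\pi_1-\pi'_1\|_{\mathrm{TV}}.
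\]
So the construction first produces a disagreement at level $j$ with probability at most $2\varepsilon_{2^j}$. Summing over $j\ge\lfloor\log_2t\rfloor$ proves (i).

\medskip
\noindent\textbf{Part (ii): time inversion.}
Define $Z_t=U+B_t$ for all real $t\ge1$, and put $Y_s=sZ_{1/s}$ for $0<s\le1$ and $Y_0=0$. Then $Y_s=sU+sB_{1/s}$, and $sB_{1/s}$ is a Brownian motion independent of $U$. By Bayes' formula, $\E[U\mid Y_v,\ v\le s]=m(s,Y_s)$, where
\[
m(s,y)=\frac{\E\bigl[Ue^{\langle y,U\rangle-s|U|^2/2}\bigr]}{\E\bigl[e^{\langle y,U\rangle-s|U|^2/2}\bigr]}.
\]
The process $W_s=Y_s-\int_0^sm(v,Y_v)\,dv$ is a continuous martingale in the filtration of $Y$, with quadratic variation $sI_d$. It is therefore a Brownian motion. The same construction applied to $U'$ gives $Y'$ and $m'$.

The Jacobian $\nabla_ym$ is the covariance of $U$ under the tilted law. Thus $|m|\le R$, and $m$ is $R^2$-Lipschitz in $y$. Under the tilted law of $(V,U')$, the vector $U'$ given $V$ is Gaussian with mean $(V+y)/(1+s)$ and covariance $I_d/(1+s)$. Thus $|m'|\le R+|y|$, and $m'$ is $(1+R^2)$-Lipschitz in $y$. Consequently, the equations
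\[
dY_s=m(s,Y_s)\,ds+dW_s,\qquad dY'_s=m'(s,Y'_s)\,ds+dW_s,\qquad Y_0=Y'_0=0,
\]
have unique strong solutions, and these have the laws described above. We solve both with the \emph{same} $W$, and set $Z_t=tY_{1/t}$ and $Z'_t=tY'_{1/t}$.

\medskip
\noindent\textbf{Part (ii): comparison of the drifts.}
For $s\le1$ and $z=|y|+\sqrt s$, we claim that
\begin{equation}\label{eq:drift}
|m(s,y)-m'(s,y)|\le C\min\{z,z^3\}.
\end{equation}
For $z\ge1$ this follows from the bounds on $|m|$ and $|m'|$. For $z\le1$ and $u\in\R^d$,
\[
\Bigl|e^{\langle y,u\rangle-s|u|^2/2}-1-\langle y,u\rangle-\tfrac12\langle y,u\rangle^2+\tfrac s2|u|^2\Bigr|\le Cz^3|u|^3e^{|u|}.
\]
After multiplication by $1$ or by $u$, the polynomial part has degree at most three in $u$. Hence the numerators of $m$ and $m'$ differ by $\cO(z^3)$, and so do the denominators. The numerators are bounded, and the denominators are bounded below by Jensen's inequality. This proves \eqref{eq:drift}.

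By Gr\"onwall's inequality, for $s\le1$,
\[
|Y_s-Y'_s|\le e^{1+R^2}\int_0^s|m(v,Y_v)-m'(v,Y_v)|\,dv.
\]
Since $|Y_v|\le Rv+|W_v|$, we have $\bigl\||Y_v|+\sqrt v\bigr\|_{3p}\le C\sqrt{pv}$. Minkowski's inequality and \eqref{eq:drift} now give
\[
\|Y_s-Y'_s\|_p\le Cs\min\bigl\{(ps)^{1/2},(ps)^{3/2}\bigr\}.
\]
Taking $s=1/t$ and multiplying by $t$ proves (ii).

The first coupling is an explicit function of densities, and the second is a limit of Picard iterates. Both are therefore measurable in the laws of $U$ and $V$.\qed

\section{Proof of Proposition~\ref{prop:replace}}\label{app:replace}
Take $\eta$ from Proposition~\ref{prop:corrector}. For $0\le i\le n$, with $\chi$ independent of $(X,\eta)$, define a hybrid path $H^{(i)}\in(\R^d)^n$ by
\[
H^{(i)}_k=\begin{cases}S_k,&k\le i,\\ S_i+\eta_i+\chi_{i+1}+\dots+\chi_k,&k>i.\end{cases}
\]
This specifies the law of each hybrid. We have $H^{(n)}_k=S_k$ and $H^{(0)}_k=\eta_0+\chi_1+\dots+\chi_k$.

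\medskip
\noindent\textbf{One replacement.}
We couple $H^{(i)}$ with $H^{(i-1)}$. Use the same past $\{X_j\}_{j<i}$ and the same $\{\zeta_j\}_{j>i}$ in both, and put
\[
U=(X_i+\eta_i)/\sigma,\qquad U'=(\eta_{i-1}+\zeta_i)/\sigma+g_i.
\]
For $t\ge1$, the coordinates $i+t$ of the two hybrids are
\[
S_{i-1}+\sum_{j=i+1}^{i+t}\zeta_j+\sigma(U+B_t)\qquad\text{and}\qquad
S_{i-1}+\sum_{j=i+1}^{i+t}\zeta_j+\sigma(U'+B'_t),
\]
where $B_t$ and $B'_t$ are their respective sums $g_{i+1}+\dots+g_{i+t}$. By \eqref{eq:match}, the conditional moments of $U$ and $U'$ given $\F_{i-1}$ agree up to order two in case (i), and up to order three in case (ii).

Conditionally on $\F_{i-1}$, couple $\{U+B_t\}$ and $\{U'+B'_t\}$ by the corresponding part of Proposition~\ref{prop:forget}, independently of $\{\zeta_j\}_{j>i}$. Then draw $X_i$ from its conditional law given the past and the first sequence. Draw $U'$ from its conditional law given the past and the second sequence. Each hybrid has the correct law.

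Write $\delta^{(i)}_k=H^{(i)}_k-H^{(i-1)}_k$. Then $\delta^{(i)}_k=0$ for $k<i$, and $\|\delta^{(i)}_i\|_p=\|X_i-\sigma U'\|_p\le C\sqrt p$. For $t\ge1$, the vector $\delta^{(i)}_{i+t}$ obeys the bound of Proposition~\ref{prop:forget}, with a constant independent of $i$ and $n$.

\medskip
\noindent\textbf{Summation.}
Glue these $n$ couplings, and draw $(\eta_0,\chi)$ from its conditional law given $H^{(0)}$. Take $X_1,\dots,X_n$ to be the increments of $H^{(n)}$. Then
\[
\Delta_k=\eta_0+\sum_{i=1}^k\delta^{(i)}_k.
\]
In case (ii), Minkowski's inequality and \eqref{eq:sum} give $\|\Delta_k\|_p\le C+C\sqrt p+Cp$.

In case (i), fix $q<1$. The marginal laws alone give $\|\delta^{(i)}_{i+t}\|_r\le C_r\sqrt t$ for every $r\ge1$. By H\"older's inequality,
\[
\E|\delta^{(i)}_{i+t}|^q\le\|\delta^{(i)}_{i+t}\|_r^q\;\P(\delta^{(i)}_{i+t}\ne0)^{1-q/r}\le C_r\,t^{\frac q2-\frac32(1-\frac qr)}.
\]
The exponent is less than $-1$ when $r$ is large. Subadditivity of $|\cdot|^q$ gives $\E|\Delta_k|^q\le C_q$.\qed

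\section{Proofs of Theorems~\ref{thm:decomp} and~\ref{thm:class}}\label{app:main}
\noindent\textbf{Sufficiency in Theorem~\ref{thm:class}.}
Let $\Sigma=\Sigma'$. By Lemma~\ref{lem:kernel}, the components of $X$ and $X'$ in $\ker\Sigma$ have bounded partial sums; for Gaussian noise they vanish. It is therefore enough to bound the difference of the partial sums of the projections onto $\Range\Sigma$. These projections are admissible, and after a linear change of variables we may assume $\Sigma=I_d$.

For part (i), take $\sigma=1$ and $\zeta=0$ in Proposition~\ref{prop:replace}. For part (ii), make the same choice if $\kappa=0$. If $\kappa\ne0$, both noises are bounded, and we take $\sigma^2=1/2$ and choose $\zeta$ with third moment $\kappa$ by Lemma~\ref{lem:realize}.

In every case, each of $X$ and $X'$ either has the law of $\chi$ or can be coupled with $\chi$ by Proposition~\ref{prop:replace}. Glue along $\chi$ and apply Lemma~\ref{lem:avg} to $G^n_k=\sum_{t=1}^k(X_t-X'_t)$. In part (i) this gives $\E|G_0|^q<\infty$ for all $q<1$. In part (ii) it gives $\|G_0\|_p\le Cp$ for all $p$, so $\E e^{c|G_0|}\le1+\sum_{p\ge1}(cCp)^p/p!<\infty$ for small $c$.

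\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:decomp}.}
By Lemma~\ref{lem:kernel}, $\kappa$ is a symmetric tensor on $\Range\Sigma$. Lemma~\ref{lem:realize}, applied in that subspace, gives a centered, finitely supported law with second and third moments $\Sigma$ and $\kappa$. Apply the sufficiency just proved to an i.i.d.\ sequence $\xi$ with this law. For the last assertion, glue with the stationary pair $\{(x_t,h(x_t))\}$.

\medskip
\noindent\textbf{Necessity of $\Sigma=\Sigma'$.}
Under \eqref{eq:cob}, the two partial sums differ by $G_n-G_0$, which is tight. After division by $\sqrt n$ they therefore have the same limit in law. By the sufficiency in part (i), with a Gaussian partner, these limits are $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$.

\medskip
\noindent\textbf{Necessity of $\kappa=\kappa'$.}
Fix $u\in\R^d$, let $f_k=(1-|k|/n)_+$, and define
\[
T_n(X)=\sum_{k\in\Z}f_k\langle u,X_k\rangle,\qquad \ell_n(X)=\sqrt n\,\E\sin\bigl(T_n(X)/\sqrt n\bigr).
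\]
Under \eqref{eq:cob}, summation by parts gives
\[
T_n(X)-T_n(X')=\Bigl\langle u,\ \frac1n\sum_{k=0}^{n-1}G_k-\frac1n\sum_{k=-n}^{-1}G_k\Bigr\rangle.
\]
If $\E|G_0|<\infty$, both averages converge in $L^1$ to the conditional expectation of $G_0$ given the invariant $\sigma$-field. Since $x\mapsto\sqrt n\sin(x/\sqrt n)$ is $1$-Lipschitz,
\begin{equation}\label{eq:invariant}
\ell_n(X)-\ell_n(X')\to0.
\end{equation}

Put $v=u^\top\Sigma u$ and $\tau=\kappa[u,u,u]$. If $X$ is i.i.d., expanding the logarithm of its characteristic function gives
\[
\E e^{\mathrm iT_n(X)/\sqrt n}=\exp\Bigl(-\frac v{2n}\sum_kf_k^2-\frac{\mathrm i\tau}{6n^{3/2}}\sum_kf_k^3+\cO(1/n)\Bigr).
\]
Since $\sum_kf_k^2\sim2n/3$ and $\sum_kf_k^3\sim n/2$, it follows that $\ell_n(X)\to-\frac{\tau}{12}e^{-v/3}$. By Theorem~\ref{thm:decomp} and \eqref{eq:invariant}, this limit holds for every admissible noise. Applying \eqref{eq:invariant} to $X$ and $X'$, and using $\Sigma=\Sigma'$, we find $\kappa[u,u,u]=\kappa'[u,u,u]$ for all $u$. Hence $\kappa=\kappa'$.\qed

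\section{Proofs of Theorems~\ref{thm:SA} and~\ref{thm:converse}}\label{app:SA}
Write $F(\theta)=\mT(\theta)-\theta$ and $N(x,\theta)=\tmT(x,\theta)-\mT(\theta)$. Starting from $y_0=a_0=\theta_0$, define
\[
y_{t+1}=y_t+\alpha_tF(y_t),\qquad a_{t+1}=a_t+\alpha_t\bigl(F(a_t)+N(x_t,y_t)\bigr).
\]
The sequence $y_t$ is deterministic and bounded, and $|y_{t+1}-y_t|\le C\alpha_t$. We will use the following induction. If $s\in\{1,2\}$, $\omega\alpha_0\le1$ and $\alpha_{t+1}\ge\alpha_t(1-\omega\alpha_t/4)$, then
\begin{equation}\label{eq:induct}
v_{t+1}\le(1-\omega\alpha_t)v_t+K\alpha_t^{s+1}\ \text{ for all }t
\quad\Longrightarrow\quad v_t\le\max\{v_0\alpha_0^{-s},2K/\omega\}\,\alpha_t^s.
\end{equation}

Because the coupling is not adapted, we remove the multiplicative part of each recursion separately, in its own filtration. The next lemma is an $L^p$ version of the additive-noise reduction in \cite[Proposition~1]{ZX26a}.

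\begin{lemma}\label{lem:freeze}
Under Assumptions~\ref{as:contraction} and \ref{as:markov}, for stepsizes and $p$ as in Theorem~\ref{thm:SA}, we have $\|\theta_t-y_t\|_p\le C\sqrt{p\alpha_t}$ and $\|\theta_t-a_t\|_p\le Cp\alpha_t$.
\end{lemma}

\begin{proof}
The Moreau envelope of $\frac12\|\cdot\|_c^2$ has a Lipschitz gradient and equals $\frac12\|\cdot\|_m^2$ for a norm $\|\cdot\|_m$. The ratio of the two norms tends to one uniformly as the envelope parameter tends to zero; see \cite{CMSS20} and \cite[Lemma~A.1]{ZX26a}. Fix the parameter so that $\mT$ is a $(1-\omega)$-contraction for $\|\cdot\|_m$, with $\omega>0$. Write $\|Z\|_{m,p}=(\E\|Z\|_m^p)^{1/p}$.

If $A$ and $M$ are bounded and $\E[M\mid A]=0$, then
\begin{equation}\label{eq:smooth}
\|A+M\|_{m,p}^2\le\|A\|_{m,p}^2+Cp\|M\|_p^2,\qquad p\ge2.
\end{equation}
This is a standard consequence of smoothness; compare \cite{RX16}. Indeed, for $\varepsilon>0$, the function $f(s)=\varepsilon+\E\|A+sM\|_m^p$ has a locally Lipschitz derivative with $f'(0)=0$. By H\"older's inequality, $f''\le Cp^2f^{1-2/p}\|M\|_p^2$ almost everywhere. Hence $(f^{2/p})''\le Cp\|M\|_p^2$. Integrate twice and let $\varepsilon\downarrow0$.

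Let $\Psi(x,\theta)=\sum_{k\ge0}P^kN(\cdot,\theta)(x)$. By Assumption~\ref{as:markov}, $\Psi(x,\cdot)$ is Lipschitz and $\Psi(x,\theta^*)$ is bounded, both uniformly in $x$, and $\Psi-P\Psi=N$. We prove the two bounds together. Take $(j,z_t)=(0,y_t)$ for the first and $(j,z_t)=(1,a_t)$ for the second. Set
\[
V_t(x)=\Psi(x,\theta_t)-j\Psi(x,y_t),\qquad \delta_t=\theta_t-z_t+\alpha_tV_t(x_t).
\]
Then $\sup_x|V_t(x)|\le C(1-j+|\theta_t-y_t|)$. The Poisson equation gives $\delta_{t+1}=A_t+\alpha_tM_{t+1}+\varrho_t$, where
\begin{align*}
A_t&=\delta_t+\alpha_t\bigl(F(z_t+\delta_t)-F(z_t)\bigr),\qquad M_{t+1}=V_t(x_{t+1})-PV_t(x_t),\\
\varrho_t&=\alpha_t\bigl(F(\theta_t)-F(z_t+\delta_t)\bigr)+\alpha_{t+1}V_{t+1}(x_{t+1})-\alpha_tV_t(x_{t+1}).
\end{align*}
Here $A_t$ is a function of $x_0,\dots,x_t$, the vector $M_{t+1}$ is centered given these variables, and $\|A_t\|_m\le(1-\omega\alpha_t)\|\delta_t\|_m$. The bound $|\theta_{t+1}-\theta_t|\le C\alpha_t(1+|\theta_t-y_t|)$ and the stepsize condition give $|\varrho_t|\le C\alpha_t^2(1+|\theta_t-y_t|)$. For fixed $t$, all these variables are bounded.

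Put $u_t=\|\delta_t\|_{m,p}$ and $e_t=\|\theta_t-y_t\|_p$, so that $u_0\le C\alpha_0$. By \eqref{eq:smooth} and Young's inequality with parameter $\omega\alpha_t$,
\begin{equation}\label{eq:rec}
u_{t+1}^2\le(1-\omega\alpha_t)u_t^2+Cp\alpha_t^2(1-j+e_t^2)+C\alpha_t^3(1+e_t^2).
\end{equation}

Let $j=0$. Since $\alpha_0$ is small, $e_t\le C(u_t+\alpha_t)$. Since $p\alpha_0\le c$ with $c$ small, \eqref{eq:rec} yields $u_{t+1}^2\le(1-\omega\alpha_t/2)u_t^2+Cp\alpha_t^2$. By \eqref{eq:induct}, $e_t^2\le Cp\alpha_t$.

Now let $j=1$. With this bound on $e_t$, \eqref{eq:rec} becomes $u_{t+1}^2\le(1-\omega\alpha_t)u_t^2+Cp^2\alpha_t^3$. By \eqref{eq:induct}, $u_t\le Cp\alpha_t$. Finally, $\|\theta_t-a_t\|_p\le Cu_t+C\alpha_te_t\le Cp\alpha_t$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:SA}.}
In both cases $N(x,y_t)=\Phi(y_t)h(x)$; in case (a) this holds because $y_t=\theta^*$. Define $a'_0=\theta_0$ and
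\[
a'_{t+1}=a'_t+\alpha_t\bigl(F(a'_t)+\Phi(y_t)\xi_t\bigr).
\]
The recursion \eqref{eq:beta} satisfies Assumptions~\ref{as:contraction} and \ref{as:markov} with data $\{\xi_t\}$. Applying Lemma~\ref{lem:freeze} to each recursion gives
\[
\|\theta_t-a_t\|_p+\|\beta_t-a'_t\|_p\le Cp\alpha_t.
\]
The remaining comparison holds path by path. Let $\delta_t=a_t-a'_t-\alpha_t\Phi(y_t)G_{t-1}$. Since $h(x_t)-\xi_t=G_t-G_{t-1}$,
\[
\delta_{t+1}=\delta_t+\alpha_t\bigl(F(a_t)-F(a'_t)\bigr)+\bigl(\alpha_t\Phi(y_t)-\alpha_{t+1}\Phi(y_{t+1})\bigr)G_t.
\]
Replacing $F(a_t)$ by $F(a'_t+\delta_t)$ changes the right side by $\cO(\alpha_t^2|G_{t-1}|)$. Hence
\[
\|\delta_{t+1}\|_c\le\bigl(1-(1-\gamma)\alpha_t\bigr)\|\delta_t\|_c+C\alpha_t^2\bigl(|G_{t-1}|+|G_t|\bigr).
\]
Take $L^p$ norms, use $\|G_t\|_p\le Cp$, and apply \eqref{eq:induct}. This gives $\|\delta_t\|_p\le Cp\alpha_t$, and therefore $\|a_t-a'_t\|_p\le Cp\alpha_t$.\qed

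\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:converse}.}
For (i), repeat the preceding proof with the coupling from Theorem~\ref{thm:class}(ii). In case (a) we have $\beta_t=a'_t$, so Lemma~\ref{lem:freeze} is needed only for $\theta_t$.

For (ii) and (iii), suppose that $\mathfrak d(\alpha)/\alpha\to K<\infty$ along a sequence $\alpha\downarrow0$. Choose nearly optimal couplings, and put $G^\alpha_t=(\theta_{t+1}-\beta_{t+1})/\alpha$. Then $\E|G^\alpha_t|\le K+o(1)$ for all $t$ beyond some time depending on $\alpha$. Subtracting the two recursions gives
\[
\bigl|h(x_t)-X'_t-G^\alpha_t+G^\alpha_{t-1}\bigr|\le C|\theta_t-\theta^*|+C\alpha|G^\alpha_{t-1}|.
\]
By Lemma~\ref{lem:freeze}, the right side has mean $\cO(\sqrt\alpha)$ at those times. Lemma~\ref{lem:avg} yields a coboundary coupling of $\{h(x_t)\}$ and $X'$ with $\E|G_0|\le K$. Theorem~\ref{thm:class}(ii) then forces $(\Sigma',\kappa')=(\Sigma,\kappa)$, which proves (ii). If $K=0$, then $G=0$ and the two noises coincide almost surely, which proves (iii).\qed

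\section{Proof of Corollary~\ref{cor:batch}}\label{app:batch}
Let $(\Sigma,\kappa)$ be the parameters of $X_t=e_{x_t}-\mu\in\R^\X$, and let $E=\Range\Sigma$. The coordinates of every vector in $E$ sum to zero.

\medskip
\noindent\textbf{A lattice in $E$.}
For a closed walk $w$ in the transition graph, let $|w|$ be its length and $n(w)$ its vector of visit counts. The vector $b_t$ of Lemma~\ref{lem:kernel} is here a function of $x_t$. Summing the identity in that lemma along $w$ shows that $n(w)\in|w|\mu+E$. Thus the integer vectors $|w'|n(w)-|w|n(w')$ lie in $E$.

These vectors span $E$. Indeed, if $u$ is orthogonal to all of them, then $\langle u,n(w)\rangle/|w|$ is the same for all $w$. By the ergodic theorem it equals $\langle u,\mu\rangle$. Every walk can be closed in a bounded number of steps, so $\langle u,S_n\rangle$ is bounded and $u\in\ker\Sigma$.

Fix a basis $\{v_j\}$ of $E$ consisting of integer vectors, and express $\Sigma$ and $\kappa$ in this basis. For large $m$, aperiodicity provides a closed walk $w$ of length $m$. Write $m\mu=n(w)+\sum_jz_jv_j$.

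\medskip
\noindent\textbf{The law of a batch.}
For large $m$, Lemma~\ref{lem:realize} gives a centered vector $Z$, bounded uniformly in $m$, with covariance $\Sigma-I/(3m)$ and third moment $\kappa/\sqrt m$. We round $z+\sqrt mZ$ by dithering \cite{GS93}: add three independent uniform variables on $[-1/2,1/2]$ to each coordinate, and round to the nearest integer. Call the result $K$.

A coordinate with value $y$ is sent to $k$ with probability $f(k-y)$, where $f$ is the density of a sum of four such uniform variables. The Fourier transform of $f$ vanishes to fourth order at the nonzero multiples of $2\pi$. By Poisson summation, the first three moments of the error $k-y$ are therefore $0$, $1/3$ and $0$, for every $y$. It follows that
\[
N=n(w)+\sum_jK_jv_j
\]
has mean $m\mu$, covariance $m\Sigma$ and third central moment $m\kappa$. Its coordinates are integers that sum to $m$. They are nonnegative for large $m$, since $N=m\mu+\cO(\sqrt m)$. Thus $N$ describes a random multiset of size $m$.

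\medskip
\noindent\textbf{Assigning samples to batches.}
Let $\{N_s\}$ be i.i.d.\ copies of $N$, and let $L_s=\sum_{t=ms}^{ms+m-1}e_{x_t}$ count the visits in block $s$. The sequences $L_s-m\mu$ and $N_s-m\mu$ are admissible, and both have parameters $(m\Sigma,m\kappa)$. By Theorem~\ref{thm:class}(ii) and gluing, we can couple $\{N_s\}$ with the chain so that $L_s-N_s=G_s-G_{s-1}$, where $G$ is stationary with an exponential moment. The left side is an integer vector, so we may replace $G$ by its coordinatewise integer part.

Give batch $s$ exactly $N_s(x)$ slots of type $x$. Number the visits to $x$ in time order, so that the last visit in blocks $s\le0$ has number $0$. Number the slots of type $x$ in batch order, so that the last slot in batches $s\le0$ has number $-G_0(x)$. Match each visit to the slot of the same type and number, and let $I_s$ be the set of times matched to batch $s$. These sets partition $\Z$, and their multisets of states are the $N_s$.

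For every $s$, the last visit number up to block $s$ exceeds the last slot number up to batch $s$ by $G_s(x)$. Suppose that $I_s$ meets a block with index outside $[s-r,s+r]$. Then, for some $x$, either the $r$ blocks before $s$ or the $r$ blocks after $s$ contain at most $|G_{s-1}|+|G_s|$ visits to $x$. For small $\varepsilon>0$, a finite irreducible chain makes fewer than $\varepsilon r$ visits to $x$ in $r$ blocks with probability at most $Ce^{-cr}$. Also, $\P(|G_{s-1}|+|G_s|\ge\varepsilon r)\le Ce^{-cr}$. A union bound over $x$ completes the proof.\qed

\end{document}
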